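# Sharp Limits for Functional Individualized Treatment Regimes Computed from Sample Moments

Claude

*Autonomous unpublished manuscript*

*Abstract:* Treatment regimes with imaging features are often fitted by least squares on an estimated basis, and then use the data only through sample means and covariances. We determine what this costs in a functional linear Q-model with bounded coefficients and positivity. Suppose the image norm has a bounded $p$th moment, the conditional standard deviation of the outcome has a bounded $q$th moment, and the covariance eigenvalues satisfy $\sum_j\lambda_j^\gamma\le1$. For all $p,q\in[2,\infty]$, $\gamma\in(0,1]$ and fixed $k\ge2$, we find the minimax regret rate among arbitrary functions of the arm-specific sample moments of order at most $k$. The rate does not depend on $k$, and ridge regression attains it. It is polynomially slower than the unrestricted rate $n^{-1/(2+2\gamma)}$ unless $q=\infty$, or $\gamma=1$ and $1/p+1/q\le1/2$. At $p=q=2$, the moment conditions of Li and Kosorok (2023), no rate of convergence can be guaranteed for any such rule. Moreover, no coefficient estimator based on sample moments of order at most two is consistent in prediction error under all laws with finite second moments, whereas moments of order four suffice.

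## 1. Introduction

An individualized treatment regime (ITR) recommends a treatment from the characteristics of a patient. It is judged by its regret, the mean outcome lost relative to the best regime. When the characteristics include a curve or an image, a common strategy is to fit a functional linear model and choose the treatment with the larger fitted outcome (McKeague and Qian, 2014; Laber and Staicu, 2018).

Li and Kosorok (2023) develop this strategy for images. Their method, FITRI, regresses the outcome on principal components of the image and of the treatment-by-image interaction. They assume only second moments and allow the error variance to depend on the image. They establish that the prediction error and the regret vanish if the numbers of components grow slowly enough. No rate is given, and in practice the numbers are selected by the percentage of variance, or of association–variation, explained (PVE and PAVE).

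In this work, we ask how far a better basis, penalty or tuning rule could take these guarantees. FITRI and its usual variants are functions of sample moments, so we study all such functions at once. We allow moments of any fixed order, reported exactly and separately for each arm and for each of a fixed number of cross-validation folds.

The work makes three contributions.

First, under bounded coefficients and positivity, we obtain the exact minimax regret rate of this class in terms of the image tails, the heteroscedasticity and the eigenvalue decay. Under second moments, every sequence of rules in the class can be arbitrarily slow at a fixed law. If the images are bounded and the errors have bounded unconditional variance, the best rate is $n^{-1/4}$ for every polynomial eigenvalue decay.

Second, we show that the loss comes from the reduction to moments. On the same models, a leverage-weighted rule attains the unrestricted minimax rate, which approaches $n^{-1/2}$ as the decay becomes faster.

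Third, we show that no tuning based on first and second sample moments makes FITRI consistent in prediction error under all the laws that Li and Kosorok allow.

The closest earlier result is due to Han and Wellner (2019, Proposition 3 and Remark 10). They show that least squares can converge arbitrarily slowly when the errors depend on an unbounded covariate. That result concerns one estimator. Ours covers every function of the moments and has matching upper bounds. Positive results for least squares with heavy-tailed errors include Kuchibhotla and Patra (2022), and Mollenhauer et al. (2025), who recover the ridge rates of Caponnetto and De Vito (2007). Both assume a bounded conditional variance, which is our case $q=\infty$. Li, Hoch and Kosorok (2025) give root-$n$ theory for a fixed number of components. Cragg (1983) shows that additional moment conditions can reduce the asymptotic variance under heteroscedasticity; in our model, no fixed order of moments improves the worst-case rate. Chen et al. (2025) show that privatized least squares is suboptimal and repair it by weighting. Their obstruction involves privacy noise, whereas our moments are exact.

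Section 2 defines the model and the class of rules, and Section 3 describes two estimators. Section 4 states the results with proof sketches, and Section 5 discusses their scope. Complete proofs are in the supplemental materials.

## 2. Moment summaries of imaging features

We observe $n$ iid copies of $(Z,A,Y)$. The image $Z$ lies in an infinite-dimensional separable Hilbert space $\mathcal H$, such as $L_2(\mathcal V,\mu)$. The treatment is $A\in\{0,1\}$, and large outcomes $Y$ are preferred. With $W=(1,Z)$, the model is

$$
Y=\langle\theta_A,W\rangle+\varepsilon,\qquad \mathrm E(\varepsilon\mid Z,A)=0,\qquad \theta_0,\theta_1\in\mathbb R\times\mathcal H. \tag{2.1}
$$

Scalar covariates can be appended to $Z$. Write $\sigma^2(Z,A)=\mathrm E(\varepsilon^2\mid Z,A)$ and $\Delta(z)=\langle\theta_1-\theta_0,(1,z)\rangle$. We assume consistency and ignorability of the potential outcomes $Y^*(a)$. Under positivity, $\pi^{\rm opt}(z)=1\{\Delta(z)>0\}$ is optimal, and a regime $\pi$ has regret

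$$
R(\pi)=\mathrm E\big[|\Delta(Z)|\,1\{\pi(Z)\ne\pi^{\rm opt}(Z)\}\big].
$$

Let $\|\cdot\|_r$ denote the $L_r$ norm of a real random variable. Fix $c_0\in(0,1/2]$. For $p,q\in[2,\infty]$ and $\gamma\in(0,1]$, let $\mathcal P(p,q,\gamma)$ be the set of laws satisfying (2.1) and the following assumptions:

- (A1) (*Coefficients and positivity*) $\|\theta_a\|\le1$ and $\Pr(A=a\mid Z)\ge c_0$ for $a=0,1$.
- (A2) (*Image tails*) $\big\|\,\|Z\|\,\big\|_p\le1$.
- (A3) (*Heteroscedasticity*) $\|\sigma(Z,A)\|_q\le1$.
- (A4) (*Eigenvalues*) The covariance eigenvalues of $Z$ satisfy $\sum_j\lambda_j^\gamma\le1$.

**Remark 1.** Call a law satisfying (2.1) a *regular trial* if $A$ is a fair coin independent of $\{Z,Y^*(0),Y^*(1)\}$, if $\mathrm E\|Z\|^2+\mathrm E\varepsilon^2<\infty$, and if the covariance operator of $Z$ is injective with distinct eigenvalues. A regular trial meets all distributional assumptions of Li and Kosorok (2023), with the intercept as the only scalar covariate. All our lower bounds use regular trials.

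Split the subjects into fixed folds $I_1,\dots,I_F$, each of size $\lfloor n/F\rfloor$ or $\lceil n/F\rceil$. Define the array of moment tensors

$$
\mathbf M_n^{k,F}=\Big\{\sum_{i\in I_f}1(A_i=a)\,(Z_i,Y_i)^{\otimes l}:\ 0\le l\le k,\ a\in\{0,1\},\ 1\le f\le F\Big\}.
$$

An estimated regime $\widehat\pi$ is a *$(k,F)$-moment rule* if $\widehat\pi(z)$ is a measurable function of $z$, $\mathbf M_n^{k,F}$ and an independent random seed. It need not be linear in $z$, continuous or computable.

**Remark 2.** The sample covariances of $Z$ and $AZ$ are functions of $\mathbf M_n^{2,F}$. So is the residual sum of squares of any coefficient pair on any fold. Hence FITRI, with ties resolved by a fixed convention, is a $(2,F)$-moment rule. This holds for prespecified spline spaces, with components selected by a deterministic sequence, PVE, PAVE, AIC, BIC or $F$-fold squared-error cross-validation. Partial least squares and penalized least squares with such tuning are also covered. Taking $k=4$ admits selection by sandwich standard errors.

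## 3. Ridge and leverage-weighted learning for estimating optimal ITRs

Fix a penalty $\delta>0$ and put $N=n+1$. For a new image $z$, let $W_N=(1,z)$. Given an index set $I$, define on $(0,1]^I$

$$
\Phi(w)=\log\det\Big(\mathbb I+\frac1{N\delta}\sum_{i\in I}w_iW_i\otimes W_i\Big)+\delta\sum_{i\in I}\frac1{w_i}. \tag{3.1}
$$

**Algorithm 1.**

- **Step 1.** For each arm $a$, let $I=\{i\le n:A_i=a\}\cup\{N\}$. The *ridge rule* takes $w_i=1$. The *weighted rule* takes the minimizer of (3.1).
- **Step 2.** Let $\widehat\theta_a$ minimize $\sum_{i\in I\setminus\{N\}}w_i(Y_i-\langle\theta,W_i\rangle)^2+N\delta\|\theta\|^2$.
- **Step 3.** Output $\widehat\pi(z)=1\{\langle\widehat\theta_1-\widehat\theta_0,W_N\rangle>0\}$.

The ridge rule is a $(2,1)$-moment rule. The weighted rule discounts images with high leverage, and needs neither the propensity score nor the variance function. The idea comes from bounded-influence regression (Krasker and Welsch, 1982). Our weights are a regularized form of $\ell_1$ Lewis weights (Cohen and Peng, 2015), and are close to those of Chen et al. (2025).

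## 4. Theoretical results

### 4.1. Theoretical results for the regret

Put $u=2/p$ and $v=2/q$, and define

$$
\rho_1=\frac{1-v}{1+\gamma(1-v)},\quad
\rho_2=\frac{1-u}{(1+\gamma)(1-u)+(1-\gamma)v},\quad
\rho_3=\frac{1-v}{1+u-v},\quad
\rho_4=1-\frac{u+v}2,
$$

with $\rho_3=0$ when $v=1$. Let

$$
\rho=\begin{cases}\max(\rho_1,\rho_2),&u+v<1,\\ \max(\rho_1,\rho_3,\rho_4),&u+v\ge1.\end{cases}
$$

Theorem 1 is our main result. It gives the best rate available from sample moments, and shows that the barrier persists at a single law.

**Theorem 1.** *Fix $p,q\in[2,\infty]$, $\gamma\in(0,1]$, $k\ge2$ and $F\ge1$.*

*(i) As $n\to\infty$, with the infimum over all $(k,F)$-moment rules,*

$$
\inf_{\widehat\pi}\ \sup_{P\in\mathcal P(p,q,\gamma)}\mathrm E\,R(\widehat\pi)\asymp n^{-\rho/2}.
$$

*The ridge rule with $\delta=N^{-\rho}$ attains this rate.*

*(ii) Let $\widehat\pi_n$ be any sequence of $(k,F)$-moment rules, and let $0<a_n\to0$. There is a regular trial $P\in\mathcal P(p,q,\gamma)$, with errors that are Gaussian given $(Z,A)$, under which*

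$$
\Pr\{R(\widehat\pi_n)\ge a_nn^{-\rho/2}\text{ for infinitely many }n\}\ge1/4 .
$$

*Sketch Proof of Theorem 1.* The argument has three steps.

(a) Along one image feature, most subjects have a small score and little noise, and they reveal the sign of the treatment effect. A minority have a large score and much noise. By a local limit theorem, their contribution to the moments hides the signal in all coordinates at once.

(b) We place many such features on orthogonal directions, with sizes that exhaust (A2)–(A4).

(c) A leave-one-out argument bounds the regret of ridge by moments of its leverages.

Sections A and B give the details. ∎

Theorem 2 supplies the benchmark.

**Theorem 2.** *Fix $p,q\in[2,\infty]$ and $\gamma\in(0,1]$. With the infimum over all estimated regimes,*

$$
\inf_{\widehat\pi}\ \sup_{P\in\mathcal P(p,q,\gamma)}\mathrm E\,R(\widehat\pi)\asymp n^{-1/(2+2\gamma)}.
$$

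*The weighted rule with $\delta=N^{-1/(1+\gamma)}$ attains this rate. For fixed $k\ge2$ and $F$, moment rules can attain it if and only if $q=\infty$, or $\gamma=1$ and $1/p+1/q\le1/2$.*

*Sketch Proof of Theorem 2.* The weights limit the contribution of every subject to the variance, so only $\mathrm E\varepsilon^2$ matters. For the lower bound, second moments are sufficient statistics in the homoscedastic Gaussian case of the construction. See Sections A and B. ∎

Table 4.1 illustrates the gap. For $q=2$, the exponent $\rho/2$ equals $1/4-1/(2p)$ for every $\gamma$, so faster polynomial decay of the eigenvalues does not help moment rules.

**Table 4.1.** Exponent $e$ in the minimax regret $n^{-e}$ when $\gamma=1/2$.

| $(p,q)$ | $(2,2)$ | $(4,2)$ | $(2,4)$ | $(\infty,2)$ | $(\infty,4)$ | $(2,\infty)$ |
|---|---|---|---|---|---|---|
| Moment rules | 0 | 1/8 | 1/5 | 1/4 | 2/7 | 1/3 |
| All rules | 1/3 | 1/3 | 1/3 | 1/3 | 1/3 | 1/3 |

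### 4.2. Theoretical results for Q-function estimation

For estimators $\widehat\theta_0,\widehat\theta_1\in\mathbb R\times\mathcal H$, let $D_n=P\langle\widehat\theta_A-\theta_A,W\rangle^2$, where $P$ integrates over a new subject. This is the prediction error in Theorem 2(i) of Li and Kosorok (2023).

**Theorem 3.**

*(i) Fix $F$. For every sequence of coefficient estimators computed from $\mathbf M_n^{2,F}$ and an independent seed, there is a regular trial under which $D_n$ does not tend to zero in probability.*

*(ii) The ridge estimator with $\delta=(n^{-2}\sum_{i\le n}\|W_i\|^4)^{1/8}$ is a function of $\mathbf M_n^{4,1}$. It satisfies $D_n\to0$ in probability under every law obeying (2.1) with $\mathrm E\|Z\|^2+\mathrm E\varepsilon^2<\infty$.*

Thus the slow growth required by Li and Kosorok must depend on the law, and no sequence of PVE or PAVE thresholds supplies it. Part (i) is an analogue of the veto of Bakushinskii (1984) on regularization without a noise level.

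*Sketch Proof of Theorem 3.* One outlier in each fold and arm imitates the second moments of a law with a very large coefficient. An estimator consistent at that law must report the large coefficient. It then predicts badly on rare images absent from the sample. The fourth moment in (ii) bounds the influence of any one image. See Section C. ∎

## 5. Discussion

Under second moments alone, the value consistency of FITRI cannot be strengthened to a rate by any modification that keeps it a moment rule. Reweighting individual subjects restores the optimal rate. The lower bounds also apply when a fixed number of equally sized sites release only their sample moments.

These are worst-case results. Our least favourable images are multiples of single basis functions, and we make no lower-bound claim for Gaussian images. The constants depend on $k$ and $F$, so leave-one-out tuning and growing $k$ are not covered. The penalties in Theorems 1 and 2 use the parameters of the class. Adaptation to these parameters, and the growth of $k$ needed to close the gap, remain open.

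---

# Supplemental Materials

## A. Proof of the Lower Bounds

Let $\psi(t,y)\in\mathbb R^K$ list the monomials $t^iy^l$ with $1\le i+l\le k$, and let TV denote total variation distance.

We use Prohorov's theorem (Prohorov, 1952; see Bally and Caramellino, 2016, for $\mathbb R^K$). It states that if iid random vectors have a finite nonsingular covariance and some partial sum has a Lebesgue density, then the central limit theorem holds in total variation.

**Lemma A.1.** *Let $(T_i,Y_i)$ be iid with a density on $\mathbb R^2$ and all moments finite. Then $\Gamma=\mathrm{Cov}\,\psi(T_1,Y_1)$ is nonsingular, and $r^{-1/2}\sum_{i\le r}\{\psi(T_i,Y_i)-\mathrm E\psi\}\to N(0,\Gamma)$ in total variation.*

*Proof.* A nonzero linear combination of the coordinates of $\psi$ is a nonconstant polynomial. It is not almost surely constant, so $\Gamma$ is nonsingular. Its gradient is not identically zero, so the vectors $\partial_t\psi$ and $\partial_y\psi$, taken over all points, span $\mathbb R^K$.

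Hence the polynomial map $(t_i,y_i)_{i\le K}\mapsto\sum_{i\le K}\psi(t_i,y_i)$ has a surjective differential at some point, and therefore almost everywhere. By the implicit function theorem, preimages of null sets are null. The sum of $K$ terms thus has a density, and Prohorov's theorem applies. ∎

We next define the law of one feature. Let $\xi$ be a random sign, $U$ uniform on $[-2,-1]\cup[1,2]$, and $G$ standard normal, all independent. For parameters $t_0,t_1>0$ and $0<s\le1\le\sigma_1$, let $\mathcal C(b)$ be the law of

$$
(T,Y)=\begin{cases}(t_0\xi,\ bt_0\xi+G)&\text{with probability }1-s/2,\\ (t_1U,\ bt_1U+\sigma_1G)&\text{with probability }s/2.\end{cases}
$$

Let $M$ be binomial with mean $\nu$, independent of iid draws from $\mathcal C(b)$. Denote the law of $\{M,\sum_{i\le M}\psi(T_i,Y_i)\}$ by $\mathcal L_b$. Lemma A.2 says that these moments cannot detect a slope much smaller than the standard error of ordinary least squares.

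**Lemma A.2.** *There are $L\ge1$ and $\eta\in(0,1]$, depending only on $k$ and $F$, such that $\mathrm{TV}(\mathcal L_b,\mathcal L_{-b})\le1/(2F)$ whenever*

$$
st_1^2\le t_0^2\le t_1^2,\qquad \nu s\ge L,\qquad \nu t_0^4b^2\le\eta^2st_1^2\sigma_1^2. \tag{A.1}
$$

*Proof.* Here $C$ depends only on $k$. Put $\alpha=t_0/t_1\le1$, $\zeta=bt_0/\sigma_1$ and $\tau=bt_1/\sigma_1$. By (A.1),

$$
\nu s\tau^2\le\nu\zeta^2\le\eta^2,\qquad \nu\alpha|\zeta|\le\eta\sqrt{\nu s},\qquad |\zeta|\le1. \tag{A.2}
$$

Replacing $(T,Y)$ by $(T/t_1,Y/\sigma_1)$ transforms $\psi$ invertibly. Let $M_0$ and $M_1$ count the draws of the two types. The moment vector becomes $B_b+S_b$, where

$$
B_b=\sum_{i\le M_0}\psi(\alpha\xi_i,\ \zeta\xi_i+G_i/\sigma_1),\qquad S_b=\sum_{i\le M_1}\psi(U_i,\ \tau U_i+G_i').
$$

Define $B_0$ and $S_0$ from the same variables with $\zeta=\tau=0$.

Let $d$ be one summand of $B_b-B_0$. Its coordinates with $l=0$ vanish. For $l\ge1$, its $(i,l)$ coordinate is

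$$
(\alpha\xi)^i\{l(G/\sigma_1)^{l-1}\zeta\xi+\mathrm{rem}\},\qquad |\mathrm{rem}|\le C\zeta^2(1+|G|)^k .
$$

The linear term has mean zero if $i=0$, and carries a factor $\alpha$ otherwise. Therefore $\|\mathrm Ed\|\le C(\alpha|\zeta|+\zeta^2)$ and $\mathrm E\|d\|^2\le C\zeta^2$. By (A.2) and $\nu s\ge1$,

$$
\mathrm E\|B_b-B_0\|\le\nu\|\mathrm Ed\|+(\nu\,\mathrm E\|d\|^2)^{1/2}\le C\eta\sqrt{\nu s}. \tag{A.3}
$$

Now condition on $M_0$, $M_1$ and all $(\xi_i,G_i)$. Given also the $U_i$, passing from $S_0$ to $S_b$ shifts a standard Gaussian vector by a vector of length at most $2|\tau|\sqrt{M_1}$. Hence $\mathrm{TV}(S_b,S_0)\le|\tau|\sqrt{M_1}$, whose expectation is at most $\eta$.

Lemma A.1, applied to $(U,G)$, gives numbers $e_r\to0$, depending only on $k$, such that for $M_1\ge1$,

$$
\mathrm{TV}(B_b+S_0,\ B_0+S_0)\le2e_{M_1}+C\|B_b-B_0\|/\sqrt{M_1}.
$$

The count $M_1$ is binomial with mean $\nu s/2$, so Chebyshev's inequality gives $\Pr(M_1<\nu s/4)\le8/L$. Taking expectations and using (A.3),

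$$
\mathrm{TV}(\mathcal L_b,\mathcal L_0)\le 8/L+2\sup_{r\ge L/4}e_r+C\eta .
$$

Choose $L$ and $\eta$ to make this at most $1/(4F)$. The same bound holds for $-b$. ∎

The next lemma selects the frequency of the noisy subjects.

**Lemma A.3.** *We have $\rho\le1/(1+\gamma)$, with equality if and only if $v=0$, or $\gamma=1$ and $u+v\le1$. Moreover, some $x\in[0,1]$ satisfies*

$$
(1-v)x\le\rho,\qquad 1+(1-u-v)x\le2\rho,\qquad 1-vx\le(1+\gamma)\rho. \tag{A.4}
$$

*Proof.* We have $\rho_1\le1/(1+\gamma)$, with equality exactly when $v=0$. If $u+v<1$, the same bound holds for $\rho_2$, with equality exactly when $(1-\gamma)v=0$. If $u+v\ge1$, then $\max(\rho_3,\rho_4)\le1/2$, with equality exactly when $u+v=1$. This proves the first claim.

If $v=0$, take $x=0$. Otherwise note that $(1+\gamma)\rho\ge(1+\gamma)\rho_1\ge1-v$, and consider three cases.

- If $u+v<1$, take $x=\{1-(1+\gamma)\rho\}/v\in[0,1]$. The third inequality is an equality. The first two rearrange to $\rho\ge\rho_1$ and $\rho\ge\rho_2$.
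- If $u+v\ge1$ and $\rho\ge1-v$, take $x=1$. The second inequality is $\rho\ge\rho_4$, and the others are immediate.
- If $u+v\ge1$ and $\rho<1-v$, take $x=\rho/(1-v)$. The first inequality is an equality. The others rearrange to $\rho\ge\rho_3$ and $\rho\ge\rho_1$. ∎

We now build the least favourable family. It combines Assouad's hypercube with the block device for individual lower bounds (Györfi et al., 2002, Chapter 3). Fix integers $n_\ell\ge2^{\ell+3}FL$ for $\ell\ge1$. For block $\ell$, suppressing the index, set

$$
r=\frac{n_\ell}{2^{\ell+3}FL},\qquad \delta=r^{-\rho},\qquad s=r^{-x},\qquad \sigma_1^2=s^{-v},\qquad m=\Big\lceil\frac{r\delta}{\sigma_1^2}\Big\rceil,
$$

$$
t_0^2=m\delta,\qquad t_1^2=\max\Big(t_0^2,\ \frac{r\delta^2}{s\sigma_1^2}\Big),\qquad b=\frac{2^{-\ell}\eta}{\sqrt{4FLm}} .
$$

By (A.4), $r\delta/\sigma_1^2\le\min(rs,\delta^{-\gamma})$ and $r\delta^2/(s\sigma_1^2)\le s^{-u}$. Since $rs\ge1$ and $\delta\le1$, it follows that

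$$
m\le2rs,\qquad m\le2\delta^{-\gamma},\qquad st_1^2\le t_0^2\le2,\qquad t_1^2\le2s^{-u}. \tag{A.5}
$$

Partition the positive integers into consecutive blocks $\mathcal J_\ell$ of sizes $m_\ell$, and let $\{\phi_j\}$ be an orthonormal basis of $\mathcal H$. For $\omega\in\{-1,1\}^{\mathbb N}$, define $P_\omega$ as follows. Draw $J=j\in\mathcal J_\ell$ with probability $2^{-\ell}/m_\ell$. Then draw $(T,e)$ from $\mathcal C(0)$ with the parameters of block $\ell$, and put

$$
Z=c\kappa_JT\phi_J,\qquad Y^*(a)=c\,(a\,\omega_Jb_\ell T+e).
$$

Treatment is an independent fair coin. The constant $c>0$ is fixed below. The numbers $\kappa_j\in[1/2,1]$ are chosen successively so that the covariance eigenvalues are distinct.

**Lemma A.4.** *For some $c$ depending only on $\gamma$, every $P_\omega$ is a regular trial in $\mathcal P(p,q,\gamma)$ with conditionally Gaussian errors. If $\omega$ and $\omega'$ differ only at one $j\in\mathcal J_\ell$, the two laws of $\mathbf M_{n_\ell}^{k,F}$ are within $1/2$ in total variation.*

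*Proof.* Model (2.1) holds with $\theta_0=0$ and $\theta_1=(0,\sum_\ell\sum_{j\in\mathcal J_\ell}\omega_jb_\ell\phi_j/\kappa_j)$. We have $\|\theta_1\|^2\le4\sum_\ell m_\ell b_\ell^2\le1$. Almost surely, $Z$ determines $J$ and the type of the draw, so the errors are conditionally Gaussian.

Within each block, (A.5) gives

$$
\|T\|_p\le t_0+2t_1s^{1/p}\le5,\qquad \|\sigma\|_q\le c(1+\sigma_1s^{1/q})=2c,\qquad \mathrm ET^2\le3t_0^2 .
$$

The covariance is diagonal in $\{\phi_j\}$, with $0<\lambda_j\le3c^22^{-\ell}\delta_\ell$ on $\mathcal J_\ell$. Thus $\sum_j\lambda_j^\gamma\le2(3c^2)^\gamma\sum_\ell2^{-\ell\gamma}$. A small $c$ ensures (A2)–(A4).

For the second claim, the number of treated subjects with $J=j$ in a given fold is binomial. Its mean satisfies $2Lr/m\le\nu\le4FLr/m$, because the fold size lies between $n_\ell/(2F)$ and $n_\ell$. Hence $\nu s\ge L$ and $\nu t_0^4b^2\le\eta^2r\delta^2\le\eta^2st_1^2\sigma_1^2$, so (A.1) holds.

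The contribution of these subjects to the moments is a fixed function of a statistic with law $\mathcal L_{\omega_jb}$. These $F$ statistics are independent. Given the $F$ counts, the contribution of all other subjects is independent of them, and its law does not involve $\omega_j$. Lemma A.2 now bounds the distance by $F\cdot1/(2F)$. ∎

*Proof of the lower bounds in Theorem 1.* For $j\in\mathcal J_\ell$, the image $z_j=c\kappa_jt_0\phi_j$ has probability at least $2^{-\ell}/(4m)$, and $\Delta(z_j)=c\,\omega_jbt_0$. Let $H_\ell\in[0,1]$ be the fraction of $j\in\mathcal J_\ell$ for which $\widehat\pi_{n_\ell}(z_j)\ne1(\omega_j=1)$. Since $\delta_\ell\ge n_\ell^{-\rho}$,

$$
R(\widehat\pi_{n_\ell})\ge c_14^{-\ell}n_\ell^{-\rho/2}H_\ell,\qquad c_1=c\eta/(8\sqrt{FL}). \tag{A.6}
$$

Give $\omega$ independent uniform signs. By Lemma A.4, the two error probabilities of any moment-based test of $\omega_j$ sum to at least $1/2$. Hence $\mathrm EH_\ell\ge1/4$.

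For (i), let $n\ge16FL$, take $n_\ell=2^{\ell-1}n$, and use (A.6) with $\ell=1$.

For (ii), take $n_\ell$ increasing with $a_{n_\ell}\le8^{-\ell}$. The reverse Fatou lemma gives $\mathrm E\limsup_\ell H_\ell\ge1/4$, and this inequality then holds under some fixed $P_\omega$. Under that law, $\limsup_\ell H_\ell>0$ with probability at least $1/4$. On this event, $R(\widehat\pi_{n_\ell})/(a_{n_\ell}n_\ell^{-\rho/2})\ge c_12^\ell H_\ell$ is unbounded. ∎

*Proof of the lower bound in Theorem 2.* Use the construction with $q=\infty$, $k=2$ and $F=1$. Then $\rho=1/(1+\gamma)$ and $\sigma_1=1$, and the laws belong to $\mathcal P(p,q,\gamma)$ for every $q$. The errors are $N(0,c^2)$ and independent of $(Z,A)$.

The likelihood ratio for changing $\omega_j$ is therefore a function of $\sum_iA_i\langle Z_i,\phi_j\rangle Y_i$, and hence of the moments. So the two laws of the full sample are also within $1/2$ in total variation. The proof of (i) then applies to every rule. ∎

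## B. Proof of the Upper Bounds

For weights $(w_i)_{i\in I}$, write $S=\sum_{i\in I}w_iW_i\otimes W_i$, and define the leverages

$$
h_i=w_i\langle W_i,(S+N\delta)^{-1}W_i\rangle\in[0,1].
$$

**Lemma B.1.** *The function (3.1) has a unique minimizer, which is continuous and permutation equivariant in $(W_i)_{i\in I}$. It satisfies $w_ih_i\le\delta$ and $1/w_i\le1+h_i/\delta$.*

*Proof.* The determinant is a polynomial in $w$. Its coefficients are principal minors of a scaled Gram matrix, and so are nonnegative. Its logarithm is therefore convex in $(\log w_i)$. The second term of $\Phi$ is strictly convex and coercive on $\{\log w_i\le0\}$. This gives existence and uniqueness, and hence continuity and equivariance.

The derivative of $\Phi$ in $\log w_i$ is $h_i-\delta/w_i$. At the minimizer it is nonpositive, and it vanishes if $w_i<1$. ∎

Add an independent subject $(Z_N,A_N,Y_N)$. Fix an arm $a$, let $I=\{i\le N:A_i=a\}$, and compute either set of weights from $(W_i)_{i\in I}$. Put $h_i=0$ for $i\notin I$, and write $\sigma_{(i)}=\sigma(Z_i,A_i)$. For the rest of this section, $N^{-1/(1+\gamma)}\le\delta\le1$.

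**Lemma B.2.** *Under (A4), $\mathrm Eh_1\le3\delta^{-\gamma}/N\le3\delta$.*

*Proof.* Let $\Pi$ project onto the span of the intercept direction, $\mathrm EZ$, and the eigenfunctions with $\lambda_j>\delta$. The operator $S(S+N\delta)^{-1}$ has trace $\sum_ih_i$, and is dominated by both $\mathbb I$ and $S/(N\delta)$. Since $w_i\le1$,

$$
\sum_ih_i\le\operatorname{rank}\Pi+\frac1{N\delta}\sum_{i\le N}\|(\mathbb I-\Pi)W_i\|^2 .
$$

The expectation is at most $2+\sum_j\min(1,\lambda_j/\delta)\le3\delta^{-\gamma}$. The $h_i$ are exchangeable, and the claim follows. ∎

Lemma B.3 adapts the leave-one-out argument of Forster and Warmuth (2002) to the regret.

**Lemma B.3.** *Under (A1)–(A4), both rules satisfy $c_0\,\mathrm ER(\widehat\pi)\le\sum_{a=0}^1(7\sqrt\delta+\Lambda_a)$, where*

$$
\Lambda_a=\mathrm E\Big[\Big(\frac1N\sum_{i\in I}\frac1{w_i}\Big)^{1/2}(\delta+V)^{1/2}\Big],\qquad V=\frac1N\sum_{i\in I}w_ih_i\sigma_{(i)}^2 .
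$$

*Proof.* Run Algorithm 1 at $z=Z_N$, and put $\ell_a=\min\{|\langle\widehat\theta_a-\theta_a,W_N\rangle|,|\Delta(Z_N)|\}$. A wrong decision implies $|\Delta(Z_N)|\le\ell_0+\ell_1$. By positivity, $c_0\mathrm ER(\widehat\pi)\le\sum_a\mathrm E\{1(A_N=a)\ell_a\}$.

Let $\widetilde\theta=(S+N\delta)^{-1}\sum_{i\in I}w_iW_iY_i$. Let $\widetilde\theta^{(i)}$ be the fit with subject $i$ deleted and the other weights unchanged. Put $e_i=\langle\widetilde\theta-\theta_a,W_i\rangle$ and $e_i^-=\langle\widetilde\theta^{(i)}-\theta_a,W_i\rangle$. Subtracting the normal equations gives $e_i-e_i^-=h_i(\varepsilon_i-e_i^-)$. A minimum is at most a convex combination, so

$$
\min\{|e_i^-|,|\Delta(Z_i)|\}\le(1-h_i)|e_i^-|+h_i|\Delta(Z_i)|\le|e_i|+h_i\{|\varepsilon_i|+|\Delta(Z_i)|\}.
$$

On $\{A_N=a\}$ we have $\widehat\theta_a=\widetilde\theta^{(N)}$. Also $\big\||\varepsilon|+|\Delta(Z)|\big\|_2\le4$. Exchangeability, the Cauchy–Schwarz inequality and Lemma B.2 yield

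$$
\mathrm E\{1(A_N=a)\ell_a\}\le\mathrm E\,\frac1N\sum_{i\in I}|e_i|+4\sqrt{3\delta}.
$$

Finally, $\sum_{i\in I}w_ie_i^2=\|S^{1/2}(\widetilde\theta-\theta_a)\|^2$, and

$$
\widetilde\theta-\theta_a=-N\delta(S+N\delta)^{-1}\theta_a+(S+N\delta)^{-1}\sum_{i\in I}w_iW_i\varepsilon_i .
$$

Given all images and treatments, the squared bias in this seminorm is at most $N\delta$. The variance is at most $\sum_iw_i^2\sigma_{(i)}^2\langle W_i,(S+N\delta)^{-1}W_i\rangle=NV$. The Cauchy–Schwarz inequality then gives $\mathrm E\,N^{-1}\sum_{i\in I}|e_i|\le\Lambda_a$. ∎

*Proof of the upper bound in Theorem 1.* Here $w_i=1$ and $\delta=N^{-\rho}$, which is in the permitted range by Lemma A.3. It suffices to show $\mathrm EV^{1/2}\le\sqrt{3\delta}$. Hölder's inequality gives $\mathrm EV\le\|h_1\|_{1/(1-v)}$. Since $h_1\le\|W_1\|^2/(N\delta)$, we have

$$
h_1\le1,\qquad \|h_1\|_1\le3\delta^{-\gamma}/N,\qquad \|h_1\|_{1/u}\le2/(N\delta).
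$$

At least one of the following cases holds.

1. $\rho=\rho_1$. Then $\mathrm EV\le\|h_1\|_1^{1-v}\le3(\delta^{-\gamma}/N)^{1-v}=3\delta$.

2. $u+v<1$ and $\rho=\rho_2$. Put $\vartheta=v/(1-u)$. By interpolation,
$$
\mathrm EV\le\|h_1\|_1^{1-\vartheta}\|h_1\|_{1/u}^{\vartheta}\le3N^{-1}\delta^{-\gamma-(1-\gamma)\vartheta}=3\delta .
$$

3. $u+v\ge1$, $v<1$ and $\rho=\rho_3$. Then $h_1^{1/(1-v)}\le h_1^{1/u}$, so $\mathrm EV\le2(N\delta)^{-(1-v)/u}=2\delta$.

4. $u+v\ge1$ and $\rho=\rho_4$. Put $t=2/(u+v)\in[1,2]$. Comparing the $\ell_2$ and $\ell_t$ norms, and then using the inequalities of Jensen and Hölder,
$$
\mathrm EV^{1/2}\le\frac{\mathrm E\{\sum_{i\le N}(\sigma_{(i)}\|W_i\|)^t\}^{1/t}}{N\sqrt\delta}\le\frac{\sqrt2\,N^{1/t}}{N\sqrt\delta}=\sqrt{2\delta}.
$$

This completes the proof of Theorem 1. ∎

*Proof of the upper bound in Theorem 2.* Lemmas B.1 and B.2 give $\mathrm E\,N^{-1}\sum_{i\in I}w_i^{-1}\le4$ and $\mathrm EV\le\delta\,\mathrm E\varepsilon^2\le\delta$. Hence $\Lambda_a\le\sqrt{8\delta}$, and Lemma B.3 gives the rate. The last assertion of the theorem follows from Theorem 1 and Lemma A.3. ∎

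## C. Proof of Theorem 3

*Proof of (i).* Suppose, for a contradiction, that $D_n\to0$ in probability under every regular trial.

Given laws $\mu_1,\mu_2,\dots$ on $\mathbb R^2$, form a trial as follows. Draw $J=j$ with probability $2^{-j}$, and draw $(T,Y)$ from $\mu_j$. Put $Z=T\phi_J$ and $Y^*(0)=Y^*(1)=Y$, and let $A$ be an independent fair coin. With $\tau_j=4^{-j}$ and $\nu=n2^{-j}/(2F)$, we use three choices of $\mu_j$:

- $\mu_j^0$ is centred Gaussian with $\mathrm ET^2=\tau_j^2$, $\mathrm ETY=0$ and $\mathrm EY^2=1$.
- $\mu_j'$ is centred Gaussian with $\mathrm ET^2=2\tau_j^2$, $\mathrm ETY=\tau_j$ and $\mathrm EY^2=2$. Its regression slope is $4^j/2$.
- $\mu_{j,n}$, for large $n$, is a mixture. With probability $1/\nu$ it is uniform on the four points $\sqrt\nu(\pm\tau_j,\pm1)$. With probability $n^{-2}$ it is uniform on $(\pm n,0)$. Otherwise it is $\mu_j^0$.

Under $\mu_{j,n}$ we have $\mathrm ET=0$, $\mathrm E(Y\mid T)=0$, $\mathrm EY^2\le2$ and $1\le\mathrm ET^2\le9/8$.

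We choose $n_1<n_2<\cdots$ inductively. Let $P_j'$ use $\mu_{l,n_l}$ for $l<j$, $\mu_j'$ at $j$, and $\mu_l^0$ for $l>j$. Let $P_{j,n}$ be the same law with $\mu_{j,n}$ in place of $\mu_j'$. Let $P_\infty$ use $\mu_{l,n_l}$ for all $l$. All these laws are regular trials.

Let $b_j$ and $\widehat b_j$ be the $\phi_j$ coordinates of $\theta_1$ and $\widehat\theta_1$. Since $T$ is centred given $J$,

$$
D_n\ge2^{-j-1}\,\mathrm E(T^2\mid J=j)\,(\widehat b_j-b_j)^2. \tag{C.1}
$$

Fix $j$. By our supposition, $B_n=\{\widehat b_j<4^j/4\}$ has probability tending to zero under $P_j'$.

Under $P_{j,n}$, let $E_n$ be the following event: in each of the $2F$ fold–arm groups, exactly one subject with $J=j$ comes from a non-Gaussian component, and that subject has $(T,Y)=\sqrt\nu(\tau_j,1)$. The Poisson limit gives $\Pr(E_n)\to(4e)^{-2F}$. Denote this limit by $3\kappa$. We claim that $P_{j,n}(B_n\cap E_n)\to0$.

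Let $\mathbf N=(N_g)$ count the subjects with $J=j$ in the groups $g$. Its law is the same under $P_j'$ and $P_{j,n}$, and $N_g=\nu+O_P(\sqrt\nu)$. Condition on any deterministic sequence of counts with $|N_g-\nu|\le C\sqrt\nu$.

Take $\psi=(T,Y,T^2,TY,Y^2)$ and $d=(0,0,\tau_j^2,\tau_j,1)$. The mean of $\psi$ under $\mu_j'$ exceeds its mean under $\mu_j^0$ by $d$, while the outlier contributes $\nu d+O(\sqrt\nu)$. In each group, centre the sum of $\psi$ over the subjects with $J=j$ at its conditional mean under $P_j'$, and divide by $\sqrt\nu$. By Lemma A.1, the resulting law is within $o(1)$ in total variation of

$$
N(0,\Gamma')\ \text{ under }P_j'(\cdot\mid\mathbf N),\qquad N(d_{n,g},\Gamma^0)\ \text{ under }P_{j,n}(\cdot\mid\mathbf N,E_n).
$$

Here the $d_{n,g}$ are bounded, and $\Gamma'$ and $\Gamma^0$ are fixed and nonsingular. The groups are conditionally independent. The seed and the moments of the other subjects are conditionally independent of these sums, with the same law in both cases. The two conditional laws of the estimator are therefore contiguous.

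Choose $\beta_n\to0$ such that $P_j'(B_n\mid\mathbf N)\le\beta_n$ with probability tending to one. Contiguity holds along every sequence of counts considered above. Hence $P_{j,n}(B_n\mid\mathbf N,E_n)\to0$ uniformly over counts that satisfy this inequality and $|N_g-\nu|\le C\sqrt\nu$. Letting $C\to\infty$ proves the claim.

We can thus choose $n_j\ge(2F+1)2^jn_{j-1}/\kappa$, with $n_0=1$, so that $\widehat b_j\ge4^j/4$ with probability at least $2\kappa$ under $P_{j,n_j}$ at sample size $n_j$. Samples of this size from $P_{j,n_j}$ and $P_\infty$ differ in total variation by at most

$$
n_j\sum_{l>j}(2F+1)/n_l\le\kappa .
$$

Under $P_\infty$ all coefficients vanish. So (C.1) gives $D_{n_j}\ge8^j/32$ with probability at least $\kappa$, for every $j$. This contradicts the supposition. ∎

*Proof of (ii).* The sum $\sum_i\|W_i\|^4$ is obtained by contracting moment tensors of order at most four. Finite second moments give $\max_{i\le n}\|W_i\|^2/n\to0$ almost surely, and hence $\delta\to0$. By the definition of $\delta$, we also have $\max_{i\le n}\|W_i\|^2/n\le\delta^4$.

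Fix $a$. With sums over $i\le n$ such that $A_i=a$, put $\widehat S=N^{-1}\sum W_i\otimes W_i$ and $g=N^{-1}\sum W_i\varepsilon_i$. Conditioning on the images and treatments gives $\mathrm E(\|g\|^2/\delta^4)\le\mathrm E\varepsilon^2$. Thus $\|g\|/\delta\to0$ in probability, and

$$
\widehat\theta_a-\theta_a=f+o_P(1),\qquad f=-\delta(\widehat S+\delta)^{-1}\theta_a .
$$

We have $\|f\|\le\|\theta_a\|$ and $\langle f,\widehat Sf\rangle\le\delta\|\theta_a\|^2$. By the strong law for Hilbert–Schmidt operators, $\widehat S\to S_a=\mathrm E\{1(A=a)W\otimes W\}$ in operator norm. Hence $\langle f,S_af\rangle\to0$, and

$$
D_n=\sum_a\langle\widehat\theta_a-\theta_a,S_a(\widehat\theta_a-\theta_a)\rangle\to0
$$

in probability. ∎
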